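\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\hh}{\mathbf h}
\newcommand{\W}{\mathrm W}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Err}{Err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sum pooling without the curse of dimension: near-optimal sketches for $k$-means and Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-pooling network sees a point set only through the average of a fixed feature map. Chen and Wang approximated the Wasserstein distance in this way, using a number of features that is independent of the number of points but exponential in the dimension $d$. We show that linear dependence on $d$ is enough once the error may scale with the clustering cost of the input. For every $\eta>0$ there is one continuous map with
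\[
d\cdot k^{1+O(1/\eta^2)}\cdot\operatorname{polylog}(k/\epsilon)
\]
features whose average determines the $k$-means (or $k$-median) cost of every set of centers, for every weighted point set in the unit ball, up to a factor $1+\eta$ and an additive $\epsilon$. It also determines the point set itself in Wasserstein distance, up to $O(1+\eta)$ times its optimal cost, plus $\epsilon$. No separation or distributional assumption is made. Linear growth in $d$ is necessary, and so is the trade-off in $k$: the optimal exponent of $k$ is $1+\Theta(\eta^{-2})$ for $\eta\ge1$, and $\eta^{-2+o(1)}$ as $\eta\to0$. Finally, we construct ReLU networks with $\operatorname{poly}(d,k,1/\epsilon)$ parameters that achieve constant-factor guarantees on point sets of all sizes.
\end{abstract}

\section{Introduction}

Many neural networks for point clouds read their input through a single pooled vector $\hh(\mu)=\sum_x w_xh(x)$ \cite{deepsets}. Here $\mu$ is a point set with weights summing to one, and $h:\R^d\to\R^a$ is a fixed feature map. The \emph{latent dimension} $a$ limits what the rest of the network can compute.

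Chen and Wang \cite{CW} proved that, for the $p$-Wasserstein distance $\W_p$, the latent dimension need not depend on the number of points. Their feature map is a soft histogram. Hence $a$ is a covering number of the domain, which is of order at least $\epsilon^{-d}$ for the unit ball $\B\subset\R^d$. They note that this dependence is milder if all inputs lie on one low-dimensional manifold, and they name $k$-means as a further target.

These two remarks are connected. For $p\in\{1,2\}$, put
\[
\cost(\mu,Z)=\Big(\int\dist(x,Z)^p\,d\mu(x)\Big)^{1/p},\qquad
\opt_k(\mu)=\min_{Z\subset\B,\ 1\le|Z|\le k}\cost(\mu,Z).
\]
This is the $k$-median objective for $p=1$, and the square root of the $k$-means objective for $p=2$. The number $\opt_k(\mu)$ is also the $\W_p$ distance from $\mu$ to the nearest measure on $k$ points. It therefore measures the complexity of the input, where the covering number measures that of the domain. We ask for one feature map, fixed before any data or manifold is known, that adapts to this complexity.

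\begin{definition}[Clustering sketch]
A continuous map $h:\B\to\R^a$ is a \emph{$(k,\eta,\epsilon)$-clustering sketch} if any two probability measures on $\B$ with $\hh(\mu)=\hh(\nu)$ satisfy
\begin{equation}\label{eq:cost}
\cost(\nu,Z)\le(1+\eta)\cost(\mu,Z)+\epsilon\qquad\text{for all }Z\subset\B,\ 1\le|Z|\le k.
\end{equation}
\end{definition}

\paragraph{Contributions.}
Our main result, Theorem \ref{thm:main}, gives for every $\eta>0$, small or large, a clustering sketch with
\[
a=O\big(d\,k^{1+O(1/\eta^2)}\log^9(k/\epsilon)\big).
\]
The pooled vector determines $(1+\eta)$-approximate centers. With this latent dimension, the architecture of \cite{CW} approximates $\W_p(\mu,\nu)$ on all inputs with error $O(1+\eta)(\opt_k(\mu)+\opt_k(\nu))+\epsilon$ (Corollary \ref{cor:net}).

Section \ref{sec:lower} proves lower bounds for arbitrary feature maps and decoders. For a fixed ratio $C=1+\eta$ and $d\gtrsim\log k$, one needs $a=\Omega(dk)$ and $a\ge k^{1+\Omega(1/C^2)}$. For small $\eta$ and large $d$, one needs $a\ge k^{\eta^{-2+o(1)}}$. In particular, $O(dk)$ features cannot guarantee any constant ratio. With $dk\operatorname{polylog}k$ features, for small fixed $\epsilon$ and $\log k\lesssim d\le\operatorname{polylog}k$, the best ratio is $\Theta(\sqrt{\log k/\log\log k})$.

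Theorem \ref{thm:poly} bounds the whole network. At the price of a larger latent dimension, it attains a constant ratio for $p=2$ with $\operatorname{poly}(d,k,1/\epsilon)$ parameters. Proofs omitted from the main text are in Appendix \ref{app}.

\paragraph{Related work.}
The closest work is on \emph{compressive clustering}. Keriven et al.\ \cite{keriven} observed in experiments that on the order of $dk$ averaged Fourier features suffice for $k$-means. Gribonval et al.\ \cite{gribonval} proved guarantees with $k^2d$ features, up to logarithmic factors, for centers constrained to be separated; see also \cite{belhadji}. Our sketch uses different features, needs no separation, and brings the exponent of $k$ arbitrarily close to one at a constant ratio.

Sparse recovery under $\W_1$ in the plane was studied in \cite{IP,backurs}. Randomized sketches for dynamic streams \cite{FS,braverman} solve $k$-median with polynomial dependence on $k$ and $1/\eta$, succeeding with high probability on each fixed input. Theorem \ref{thm:small} shows that no single feature map can do this on all inputs. Recent rates and latent dimension bounds for general permutation invariant functions appear in \cite{siegel,syed}.

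We borrow several ideas. Projection to $O(\eta^{-2}\log k)$ dimensions is familiar in clustering \cite{MMR}. The exponent $1/C^2$ arises from the geometry of balls, as in locality-sensitive hashing \cite{AI}, and our use of the noise operator follows lower bounds in that area \cite{OWZ}. The $\Omega(dk)$ bound adapts the volume argument of \cite{doba}. Theorem \ref{thm:small} combines Sherstov's pattern matrix method \cite{pattern} with his hard DNF formulas \cite{dnf}. To our recollection, this combination was used for maximum inner product embeddings in \cite{jayaram}.

\section{Preliminaries}

Throughout, $p\in\{1,2\}$, $k\ge2$ and $0<\epsilon\le1/2$. The letters $K$ and $c$ denote large and small positive absolute constants, which may change from line to line.

\paragraph{Point sets.}
Let $\X$ be the space of probability measures on $\B$. It is compact under $\W_p$ and contains the weighted point sets of all sizes. Write $\hh(\mu)=\int h\,d\mu$. The functions $\cost(\cdot,Z)$ and $\opt_k$ are $1$-Lipschitz for $\W_p$, and $\W_p^p$ is jointly convex. Given $Z$, let $z(x)$ be a point of $Z$ nearest to $x$, and let $u_Z$ be the uniform measure on $Z$.

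\paragraph{Networks.}
We use the architectures of \cite{deepsets} and \cite{CW}:
\[
\mathcal N_{\mathrm{DeepSet}}(\mu)=\rho(\hh(\mu)),\qquad
\mathcal N_{\mathrm{ProductNet}}(\mu,\nu)=\rho\big(\phi(\hh(\mu))+\phi(\hh(\nu))\big).
\]
Here $h,\phi,\rho$ are multilayer perceptrons (MLPs) with ReLU activation.

\paragraph{Gaussian matrices.}
Let $G$ be a $t\times d$ matrix with independent $N(0,1/t)$ entries, where $t\ge8$. For a unit vector $u$ we have $\E|Gu|\ge1-1/t$, $\E|Gu|^2=1$ and $\E|Gu|^4\le3$. Gaussian concentration gives, for unit vectors $u,u_1,\dots,u_k$,
\begin{equation}\label{eq:gauss}
\Pr(|Gu|<1/2)\le e^{-t/16},\qquad \E\min_i|Gu_i|\ge1-\frac1t-\sqrt{\frac{2\log k}{t}}.
\end{equation}
The Gaussian width of a set $T$ is $w(T)=\E\sup_{v\in T}\langle g,v\rangle$, with $g$ standard Gaussian.

\begin{theorem}[\cite{gordon}]\label{thm:gordon}
Let $\Gamma$ have $a$ rows and independent $N(0,1)$ entries. For a closed set $T$ of unit vectors and $r>0$, with probability at least $1-e^{-r^2/2}$,
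\[
\min_{v\in T}|\Gamma v|\ge a/\sqrt{a+1}-w(T)-r.
\]
\end{theorem}

\paragraph{Approximate degree.}
The following result is used only for Theorem \ref{thm:small}.

\begin{theorem}[\cite{dnf}]\label{thm:dnf}
For every $\delta>0$ there are a constant $w$ and DNF formulas of width $w$ on $n$ variables such that any real polynomial within $1/3$ of the formula on all inputs has degree $\Omega(n^{1-\delta})$.
\end{theorem}

\section{Sketching point sets in high dimension}

We first map points into a large Hilbert space in which clustering costs can be read off stably. We then compress this space by a random linear map.

\subsection{A general framework for compressing feature maps}

The compression step is a form of the low-$M^*$ estimate from convex geometry. It charges nothing for the part of a vector that lies in one of a family of small subspaces. This is what will make our error multiplicative.

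\begin{lemma}\label{lem:compress}
In a finite-dimensional Euclidean space, let $V$ be a finite set of vectors of norm at most $b$. Let $\mathcal L$ be a finite family of subspaces of dimension at most $s$, where $s\ge1$. If $a\ge K(s+\log|\mathcal L|)$, there is a linear map $\Gamma$ into $\R^a$ such that, for all $L\in\mathcal L$ and $\lambda\ge0$,
\[
v\in L+\lambda\conv(\pm V),\quad \Gamma v=0\qquad\Longrightarrow\qquad
\|v\|\le K\lambda b\sqrt{\log(2|V|)/a}.
\]
\end{lemma}

\subsection{A feature map for point sets}

Fix an integer $t\ge32\log k$ and numbers $\beta\in[1/t,1]$ and $\gamma\in(0,1)$. Put $R_1=Kt/\gamma$ and $\ell=\log(R_1/\gamma)$. Let $G$ be as above. Independently, let $\xi$ consist of the first $t$ coordinates of a uniform unit vector in $\R^{t+8}$. Its density is
\[
\kappa(y)=\frac{(t+2)(t+4)(t+6)}{48\,\omega_t}\,(1-|y|^2)_+^3,
\]
where $\omega_t$ is the volume of the unit ball of $\R^t$. Let $\kappa_R$ be the density of $R\xi$.

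Our feature $\Phi(x)$ is the function $(G,R,y)\mapsto\kappa_R(y-Gx)$, viewed in the Hilbert space with norm
\[
\|F\|^2=\E_G\int_\gamma^{R_1}R^{2p}\,\omega_tR^t\int_{\R^t}F(G,R,y)^2\,dy\,\frac{dR}R .
\]
For a signed measure $\sigma$, write $\Phi(\sigma)=\int\Phi\,d\sigma$ and $\sigma_{G,R}(y)=\int\kappa_R(y-Gx)\,d\sigma(x)$. So $\Phi(\sigma)$ records all projections of $\sigma$, smoothed at all scales.

Given a set $Z$ of at most $k$ centers, let
\[
U_{G,R}=\{y:\dist(y,GZ)\le\sqrt{1+\beta}\,R\},\qquad \Lambda=k(1+\beta)^{t/2}.
\]
This set has volume at most $\Lambda\omega_tR^t$. The number $\Lambda$ will be the main factor in the latent dimension.

\begin{lemma}\label{lem:smooth}
\emph{(a)} Let $L_z$ be the span of $\Phi(z),\partial_1\Phi(z),\dots,\partial_d\Phi(z)$. Then $\dist(\Phi(x),L_z)\le b|x-z|^p$, where $b=Kt^3\sqrt\ell$.

\emph{(b)} Every signed measure $\sigma$ on $\B$ satisfies
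\[
\Err_Z(\sigma):=\E_G\int_\gamma^{R_1}R^{p-1}\int_{U_{G,R}}|\sigma_{G,R}(y)|\,dy\,dR\le\sqrt{\Lambda\ell}\,\|\Phi(\sigma)\|.
\]
\end{lemma}

The next lemma says that the mass falling outside these sets measures the distance to $Z$. It holds for small $\beta$ because the noise $R\xi$ is nearly orthogonal to $G(x-z)$.

\begin{lemma}\label{lem:dist}
Let $f_Z(x)=\int_\gamma^{R_1}pR^{p-1}\Pr(Gx+R\xi\notin U_{G,R})\,dR$. For every $x\in\B$,
\[
m_-^p\dist(x,Z)^p-2\gamma^p\le f_Z(x)\le m_+^p\dist(x,Z)^p,
\]
where $m_+=\beta^{-1/2}+2/(\beta\sqrt t)$ and $m_-=1/6$. If $\beta=1$, one may take $m_-=\max\{1/6,\ 1-K\sqrt{(\log k)/t}\}$.
\end{lemma}

The last lemma turns closeness of the smoothed projections into a transport plan. Its constant does not depend on $t$ or on the number of scales.

\begin{lemma}\label{lem:couple}
For $\mu,\nu\in\X$, let $\Delta(R)=\frac12\E_G\|(\mu-\nu)_{G,R}\|_{L^1}$. Then
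\[
\W_p(\mu,\nu)^p\le K\Big(\cost(\mu,Z)^p+\cost(\nu,Z)^p+\gamma^p+\int_\gamma^{R_1}R^{p-1}\Delta(R)\,dR\Big).
\]
\end{lemma}

\subsection{Neural networks for clustering and Wasserstein distance}

\begin{theorem}\label{thm:main}
For all $d,k,\epsilon$ and every $\eta>0$, there is a $(k,\eta,\epsilon)$-clustering sketch $h:\B\to\R^a$ with
\begin{equation}\label{eq:dim}
a\le K\,d\,k^{1+K/\eta^2}\log^9(k/\epsilon).
\end{equation}
Moreover, $\hh(\mu)=\hh(\nu)$ implies
\begin{equation}\label{eq:wass}
\W_p(\mu,\nu)\le K(1+\eta)\opt_k(\mu)+\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Parameters.} If $\eta\le36$, take $\beta=1$ and $t=\lceil K\eta^{-2}\log k\rceil$.

If $\eta>36$, take $t=\lceil32\log k\rceil$. We may assume $\eta\le36\sqrt t$, since at that value the factor $k^{K/\eta^2}$ is already bounded. Take $\beta=(36/\eta)^2$. Then $m_+\le3/\sqrt\beta=\eta/12$.

In both cases
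\[
m_-\ge1/6,\qquad m_+/m_-\le1+\eta/2,\qquad \Lambda\le k^{1+K/\eta^2}.
\]
Put $\gamma=c\epsilon/(1+\eta)$ and $\theta=c\min\{\eta,1\}$.

\emph{The encoder.} Let $S\subset\B$ be a $\gamma/2$-net with $|S|\le(5/\gamma)^d$. For distinct $x,z\in S$, Lemma \ref{lem:smooth}(a) gives a vector $v_{x,z}$ of norm at most $b$ with
\[
\Phi(x)\in L_z+|x-z|^pv_{x,z}.
\]
Apply Lemma \ref{lem:compress} inside $\sum_{z\in S}L_z$. Take $V=\{v_{x,z}\}$ and the subspaces $L_Z=\sum_{z\in Z}L_z$ for $Z\subset S$, $1\le|Z|\le k$. There are at most $|S|^k$ such subspaces, each of dimension at most $k(d+1)$. Since $\Lambda\ge k$, we may take
\[
a=\big\lceil K\theta^{-2}b^2\Lambda\ell\,d\log(5/\gamma)\big\rceil.
\]
This satisfies \eqref{eq:dim}, because $b^2\ell=Kt^6\ell^2$ and any fixed power of $1+1/\eta$ is at most $Kk^{K/\eta^2}$.

For $u\in S$, let $\lambda_u(x)$ be proportional to $(\gamma-|x-u|)_+$, normalized so that $\sum_u\lambda_u(x)=1$. Define
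\[
h(x)=\sum_{u\in S}\lambda_u(x)\,\Gamma\Phi(u).
\]
Then $\hh(\mu)=\Gamma\Phi(\tilde\mu)$, where $\tilde\mu=\sum_u(\int\lambda_u\,d\mu)\delta_u$ satisfies $\W_p(\mu,\tilde\mu)\le\gamma$. Moving centers to $S$ changes costs by at most $\gamma$. It is therefore enough to treat measures $\mu,\nu$ on $S$ with $\Gamma\Phi(\mu-\nu)=0$ and centers $Z\subset S$, and to obtain additive error $K\gamma$.

\emph{Costs.} Put $\sigma=\mu-\nu$, $M=\cost(\mu,Z)^p$ and $M'=\cost(\nu,Z)^p$. Expanding each $\Phi(x)$ at $z(x)$ shows that
\[
\Phi(\sigma)\in L_Z+(M+M')\conv(\pm V).
\]
By Lemma \ref{lem:compress}, Lemma \ref{lem:smooth}(b) and the choice of $a$,
\begin{equation}\label{eq:err}
\Err_Z(\sigma)\le\theta(M+M').
\end{equation}
The function $\sigma_{G,R}$ has integral zero, so its integrals inside and outside $U_{G,R}$ are opposite. Hence $|\int f_Z\,d\sigma|\le p\Err_Z(\sigma)$. Lemma \ref{lem:dist} now gives
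\[
(m_-^p-2\theta)M'\le(m_+^p+2\theta)M+2\gamma^p .
\]
Since $m_+^p\ge m_-^p\ge1/36$, we conclude that
\[
\cost(\nu,Z)\le\Big(1+\frac\eta2\Big)\frac{1+72\theta}{1-72\theta}\cost(\mu,Z)+K\gamma\le(1+\eta)\cost(\mu,Z)+K\gamma .
\]

\emph{Transport.} We have $\Delta(R)=\E_G\int(\sigma_{G,R})_+$. Bound the integrand by $|\sigma_{G,R}|$ inside $U_{G,R}$, and by $\mu_{G,R}$ outside. With \eqref{eq:err}, this gives
\[
\int_\gamma^{R_1}R^{p-1}\Delta(R)\,dR\le\Err_Z(\sigma)+\int f_Z\,d\mu\le\theta(M+M')+m_+^pM.
\]
Insert this and the bound on $M'$ into Lemma \ref{lem:couple}. As $m_+\le1+\eta$, we get $\W_p(\mu,\nu)\le K(1+\eta)\cost(\mu,Z)+K\gamma$. Minimizing over $Z$ proves \eqref{eq:wass}.
\end{proof}

\begin{corollary}\label{cor:net}
With latent dimension \eqref{eq:dim}, each of the following can be achieved on all inputs at once.
\begin{enumerate}
\item[(a)] A set $Z$ of at most $k$ centers, depending only on $\hh(\mu)$, has $\cost(\mu,Z)\le(1+\eta)\opt_k(\mu)+\epsilon$.
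\item[(b)] One network satisfies $\opt_k(\mu)\le\mathcal N_{\mathrm{DeepSet}}(\mu)\le(1+\eta)\opt_k(\mu)+\epsilon$.
\item[(c)] Let $F:\X\times\X\to\R$ be symmetric and $1$-Lipschitz in each argument. One network satisfies
\[
|\mathcal N_{\mathrm{ProductNet}}(\mu,\nu)-F(\mu,\nu)|\le K(1+\eta)\big(\opt_k(\mu)+\opt_k(\nu)\big)+\epsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), among the measures with the given pooled vector, pick one minimizing $\opt_k$. Return its optimal centers and apply \eqref{eq:cost}.

For (b) and (c), additive error $K\epsilon$ is enough. By compactness there is $\delta>0$ such that \eqref{eq:cost} and \eqref{eq:wass} hold with $2\epsilon$ whenever $|\hh(\mu)-\hh(\nu)|<2\delta$. Cover $\hh(\X)$ by finitely many open balls $B_i$ of radius $\delta$, centered at points $\hh(\nu_i)$. Let $\{\pi_i\}$ be a subordinate partition of unity, and put
\[
v_i=\sup\{\opt_k(\nu):\hh(\nu)\in B_i\}.
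\]
If $\hh(\mu)\in B_i$, then $\opt_k(\mu)\le v_i\le(1+\eta)\opt_k(\mu)+2\epsilon$. So $\epsilon+\sum_i\pi_iv_i$ is a continuous readout for (b), with room for approximation.

The decoder $g(y)=\sum_i\pi_i(y)\nu_i$ is continuous. By convexity,
\[
\W_p(\mu,g(\hh(\mu)))\le K(1+\eta)\opt_k(\mu)+2\epsilon.
\]
With $\phi(y)=(y,yy^\top)$, the sum $\phi(y)+\phi(y')$ determines $\{y,y'\}$. By compactness, $F(g(y),g(y'))$ is a continuous function of this sum.

Finally, approximate the continuous maps uniformly by MLPs. As in \cite{CW}, the weights sum to one, so pooling does not amplify the error.
\end{proof}

Part (c) covers $\W_p$ itself, $\W_p$ minimized over rigid motions, and, after scaling, the Gromov--Wasserstein distance.

\paragraph{Dependence on dimension.}
Fix $s$, and consider inputs whose supports can be covered by $O(r^{-s})$ balls of radius $r$, for every $r\le1$. Then $\opt_k=O(k^{-1/s})$. Taking $\eta=\sqrt{\log k}$ gives additive error $\epsilon$ for $\W_p$ with latent dimension
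\[
O_s\big(d\,\epsilon^{-s}\log^{9+s/2}(1/\epsilon)\big).
\]
This is the covering number bound of \cite{CW} for one fixed manifold, up to $d$ and logarithms. Here every input may lie on a different manifold.

\paragraph{Number of parameters.}
The networks above have size independent of the number of points, but their size need not be polynomial. A different construction gives the following.

\begin{theorem}\label{thm:poly}
Let $p=2$. There are networks with $\operatorname{poly}(d,k,1/\epsilon)$ parameters such that, for all $\mu,\nu\in\X$,
\begin{gather*}
\opt_k(\mu)\le\mathcal N_{\mathrm{DeepSet}}(\mu)\le K\opt_k(\mu)+\epsilon,\\
|\mathcal N_{\mathrm{ProductNet}}(\mu,\nu)-\W_2(\mu,\nu)|\le K\big(\opt_k(\mu)+\opt_k(\nu)\big)+\epsilon .
\end{gather*}
\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section $h:\B\to\R^a$ is any map, continuous or not, and all inputs are finite weighted point sets. For a finite set $S\subset\B$, let $\mathcal E$ be the space of functions on $S$ spanned by $1$ and the coordinates of $h$. For a signed measure $\sigma$ on $S$, put
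\[
\|\sigma\|_h=\sup\Big\{\int f\,d\sigma: f\in\mathcal E,\ \|f\|_\infty\le1\Big\}.
\]
Let $\{f_j\}$ be an orthonormal basis of $\mathcal E$ in $L^2(u_S)$. It has at most $a+1$ elements. Since $\|f\|_{L^2}\le\|f\|_\infty$,
\begin{equation}\label{eq:basis}
\|\sigma\|_h^2\le\sum_j\Big(\int f_j\,d\sigma\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:hb}
Let $\mu_0,\nu_0$ be probability measures on $S$ with $\|\mu_0-\nu_0\|_h\le\theta\le1$. There are probability measures $\mu_1,\nu_1$ on $S$ such that $\mu=(\mu_0+\theta\mu_1)/(1+\theta)$ and $\nu=(\nu_0+\theta\nu_1)/(1+\theta)$ have the same pooled vector. Moreover, $\W_p(\mu,\mu_0)$ and $\W_p(\nu,\nu_0)$ are at most $2\sqrt\theta$.
\end{lemma}

\begin{proof}
By Hahn--Banach, some signed measure of $\ell_1$ norm at most $\theta$ agrees with $\mu_0-\nu_0$ on $\mathcal E$. It has total mass zero, so it can be written as $\theta(\nu_1-\mu_1)$. For the last claim, a mass of at most $\theta$ moves a distance of at most $2$.
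\end{proof}

\begin{theorem}\label{thm:large}
Let $C\ge1$, $\epsilon\le1/16$, $k\ge KC^8$ and $d\ge K\log k$. Suppose that, on all inputs, one of the following can be computed from the pooled vectors:
\begin{enumerate}
\item[(a)] $k$ centers of cost at most $C\opt_k(\mu)+\epsilon$;
\item[(b)] a number between $\opt_k(\mu)$ and $C\opt_k(\mu)+\epsilon$;
\item[(c)] $\W_p(\mu,\nu)$, up to an error of $C(\opt_k(\mu)+\opt_k(\nu))+\epsilon$.
\end{enumerate}
Then
\[
a+1\ge c\max\Big\{\frac{dk}{\log(2C)},\ \frac{k^{1+c/C^2}}{C^4}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $s=1/(64C)$ and $\theta=s^2/16$. Call two $k$-sets $Z,Z'$ \emph{distant} if $|Z\cap Z'|\le k/2$ and distinct points of $Z\cup Z'$ are at least $1$ apart. We claim that, for distant sets,
\begin{equation}\label{eq:claim}
\W_p(\mu_0,u_Z)\le s/2,\quad\W_p(\nu_0,u_{Z'})\le s/2\qquad\Longrightarrow\qquad\|\mu_0-\nu_0\|_h>\theta .
\end{equation}
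Otherwise, Lemma \ref{lem:hb} gives $\mu,\nu$ within $s$ of $u_Z,u_{Z'}$ with the same pooled vector. Both have $\opt_k\le s$, and their average shares that pooled vector.

Any $k$ centers leave at least $k/2$ points of $Z\cup Z'$ at distance at least $1/2$. Therefore
\[
\opt_k\big((\mu+\nu)/2\big)\ge1/8-s>Cs+\epsilon.
\]
This rules out (b). It also rules out (a), since the same centers would be returned for $\mu$ and $\nu$ and would serve their average. Finally, $\W_p(\mu,\nu)\ge1/2-2s>4Cs+2\epsilon$. Comparing the pairs $(\mu,\mu)$ and $(\mu,\nu)$ rules out (c). This proves \eqref{eq:claim}.

\emph{The first bound.} In the cube $Q_n=\{\pm n^{-1/2}\}^n$, at most a fraction $e^{-n/8}$ of the points lie within distance $1$ of a given point, by Hoeffding's inequality. So $Q_d$ contains a $1$-separated set $S$ with $|S|\ge e^{d/8}\ge(4k)^2$.

A random $k$-subset of $S$ shares more than $k/2$ points with a given one with probability at most $(4k/|S|)^{k/2}$. Greedy selection thus gives at least $e^{dk/32}$ pairwise distant sets. By \eqref{eq:claim}, their uniform measures are $\theta$-separated in the unit ball of the dual of $\mathcal E$. Comparing volumes gives $e^{dk/32}\le(3/\theta)^{a+1}$.

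\emph{The second bound.} Let $S=Q_n$ with $n=\lceil8\log(8k^2)\rceil\le d$. Draw $Z,Z'$ as $2k$ independent uniform points. They are distant with probability at least $3/4$.

Let $T$ be the Markov operator that flips each coordinate independently with probability $\theta$. Put $\mu_0=Tu_Z$ and $\nu_0=Tu_{Z'}$. These are within $2\sqrt\theta=s/2$ of $u_Z$ and $u_{Z'}$. By \eqref{eq:basis} and the Fourier expansion on the cube,
\[
\E\|\mu_0-\nu_0\|_h^2\le\frac2k\sum_j\|Tf_j\|_{L^2}^2=\frac2k\sum_{I\subset[n]}(1-2\theta)^{2|I|}\sum_j\hat f_j(I)^2 .
\]
Each inner sum is at most $1$, and together they add up to at most $a+1$. For small $c$, at most $\sqrt k$ sets have $|I|\le cn$. All other sets have $(1-2\theta)^{2|I|}\le k^{-c\theta}$. Markov's inequality and \eqref{eq:claim} give
\[
\theta^2\le4k^{-1/2}+4(a+1)k^{-1-c\theta}.
\]
The first term is at most $\theta^2/2$ because $k\ge KC^8$. The bound follows.
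\end{proof}

For ratios close to one, the exponent in Theorem \ref{thm:main} is again nearly optimal.

\begin{theorem}\label{thm:small}
Fix $\delta>0$, then a sufficiently small $\eta>0$. Let $k$ be sufficiently large and $d\ge k$. If $\hh(\mu)$ always determines a number between $\opt_k(\mu)$ and $(1+\eta)\opt_k(\mu)+k^{-4}$, then $a\ge k^{\eta^{-2+\delta}}$.
\end{theorem}

\section{Concluding Remarks}

For clustering, and for Wasserstein distances between clusterable inputs, sum pooling pays only linearly for the ambient dimension. The price of accuracy appears in the exponent of $k$.

Three gaps remain. Our lower bounds give the maximum of $dk$ and the power of $k$, while the upper bound multiplies $d$ by that power. For small $\eta$ there is a loss of $\eta^{o(1)}$ in the exponent. Finally, we do not know whether the latent dimension of Theorem \ref{thm:main} can be reached by a network of polynomial size at a constant ratio.

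\begin{thebibliography}{99}\small
\bibitem{AI} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.
\bibitem{backurs} A. Backurs et al. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. SODA, 2016.
\bibitem{belhadji} A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. JMLR, 2024.
\bibitem{braverman} V. Braverman, G. Frahling, H. Lang, C. Sohler and L. Yang. Clustering high dimensional dynamic data streams. ICML, 2017.
\bibitem{CW} S. Chen and Y. Wang. Neural approximation of Wasserstein distance via a universal architecture for symmetric and factorwise group invariant functions. arXiv:2308.00273, 2023.
\bibitem{doba} K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. SODA, 2010.
\bibitem{FS} G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. STOC, 2005.
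\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. Geometric Aspects of Functional Analysis, 1988.
\bibitem{gribonval} R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. Math. Stat. Learn., 2021.
\bibitem{griffeath} D. Griffeath. A maximal coupling for Markov chains. Z. Wahrsch. Verw. Gebiete, 1975.
\bibitem{IP} P. Indyk and E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. STOC, 2011.
\bibitem{jayaram} R. Jayaram et al. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. Preprint, 2026 (cited from memory).
\bibitem{kanungo} T. Kanungo et al. A local search approximation algorithm for $k$-means clustering. Comput. Geom., 2004.
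\bibitem{keriven} N. Keriven, N. Tremblay, Y. Traonmilin and R. Gribonval. Compressive K-means. ICASSP, 2017.
\bibitem{lu} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.
\bibitem{MMR} K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC, 2019.
\bibitem{NNW} J. Nelson, H. Nguyen and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. Linear Algebra Appl., 2014.
\bibitem{OWZ} R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory, 2014.
\bibitem{pattern} A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
\bibitem{dnf} A. Sherstov. The approximate degree of DNF and CNF formulas. STOC, 2022.
\bibitem{siegel} J. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
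\bibitem{syed} A. Syed, A. Nambiar and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem{deepsets} M. Zaheer et al. Deep sets. NeurIPS, 2017.
\end{thebibliography}

\appendix
\section{Extra proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:compress}}

Put $\lambda_0=c\sqrt{a/\log(2|V|)}/b$. Let $T_L$ be the set of unit vectors in $L+\lambda_0\conv(\pm V)$. Splitting $v\in T_L$ along $L$ and $L^\perp$ gives
\[
\langle g,v\rangle\le|P_Lg|+\lambda_0\max_{u\in\pm V}\langle g,P_{L^\perp}u\rangle .
\]
Hence $w(T_L)\le\sqrt s+\lambda_0b\sqrt{2\log(2|V|)}\le\sqrt a/4$.

Apply Theorem \ref{thm:gordon} with $r=\sqrt a/4$. The kernel of $\Gamma$ meets $T_L$ with probability at most $e^{-a/32}$, so some $\Gamma$ has a kernel that avoids every $T_L$. If $v$ is as in the lemma and $\|v\|>\lambda/\lambda_0$, then $v/\|v\|$ lies in both $T_L$ and the kernel. This is a contradiction. \qed

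\subsection{Proof of Lemma \ref{lem:smooth}}

The density $\kappa$ is $C^2$, and its first two derivatives are bounded by $Kt^3/\omega_t$. So the $p$-th derivative of $\kappa_R(y-Gx)$ with respect to $x$, in direction $u$, is at most
\[
Kt^3\omega_t^{-1}R^{-t-p}|Gu|^p
\]
in absolute value. It vanishes outside a ball of volume $\omega_tR^t$. Its squared Hilbert norm is therefore at most $Kt^6\ell\,\E|Gu|^{2p}\le Kt^6\ell|u|^{2p}$. Taylor's formula at $z$, with integral remainder of order $p$, proves (a).

For (b), Cauchy--Schwarz gives $\int_{U_{G,R}}|\sigma_{G,R}|\le(\Lambda\omega_tR^t)^{1/2}\|\sigma_{G,R}\|_{L^2}$. Apply it once more to $\E_G\int dR/R$, which has total mass $\ell$. \qed

\subsection{Proof of Lemma \ref{lem:dist}}

Since $|\xi|\le1$, the ball $\{v:|v+\xi|\le\sqrt{1+\beta}\}$ contains $0$ in its interior. Let $r(v)$ be its Minkowski functional, and put $D=\min_{z\in Z}r(G(x-z))$. Then $Gx+R\xi\notin U_{G,R}$ exactly when $R<D$. Hence
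\begin{equation}\label{eq:trunc}
f_Z(x)=\E\big(\min\{D,R_1\}^p-\gamma^p\big)_+ .
\end{equation}
With $\alpha=1+\beta-|\xi|^2\ge\beta$, solving a quadratic equation gives
\begin{equation}\label{eq:gauge}
r(v)=\frac{\langle v,\xi\rangle+\sqrt{\langle v,\xi\rangle^2+\alpha|v|^2}}{\alpha}\le\frac{|v|}{\sqrt\beta}+\frac{2|\langle v,\xi\rangle|}\beta .
\end{equation}
Given $\xi$, the variable $\langle Gu,\xi\rangle$ is centered Gaussian with variance at most $|u|^2/t$. Taking $u=x-z(x)$ yields
\[
(\E D^2)^{1/2}\le m_+\dist(x,Z),\qquad \E D^4\le Km_+^4\le Kt^2.
\]
The first inequality proves the upper bound. By the second, $\E[D^p;D>R_1]\le Kt^2/R_1^2\le\gamma^p$. So \eqref{eq:trunc} gives $f_Z(x)\ge(\E D)^p-2\gamma^p$.

It remains to bound $\E D$ from below when $x\notin Z$. With $u_z=(x-z)/|x-z|$, homogeneity gives $D\ge\dist(x,Z)\min_zr(Gu_z)$. The ball defining $r$ lies within distance $3$ of the origin, so $r(v)\ge|v|/3$. Together with \eqref{eq:gauss}, this gives $m_-=1/6$.

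If $\beta=1$, then $\alpha\ge1$ and $\alpha^{-1/2}\ge|\xi|^2$. So \eqref{eq:gauge} gives $r(v)\ge|\xi|^2|v|-|\langle v,\xi\rangle|$, and
\[
\E\min_zr(Gu_z)\ge\frac t{t+8}\Big(1-\frac1t-\sqrt{\frac{2\log k}t}\Big)-\sqrt{\frac{2\log(2k)}t}\ge1-K\sqrt{\frac{\log k}t}.
\]
This proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:couple}}

We use the maximal coupling of Markov chains \cite{griffeath}. Choose $s_0\in[\gamma,2\gamma]$ with uniformly distributed logarithm. Put $s_j=2^js_0$, and let $J$ be least with $2^J\gamma\ge1$. For now, fix $G$ and $s_0$.

Draw $x\sim\mu$ and set $Y_j=Gx+\zeta_0+\dots+\zeta_j$. Here the $\zeta_j$ are independent centered Gaussians, chosen so that $Y_j-Gx$ has covariance $s_j^2I/t$. Define $Y'_j$ in the same way from $x'\sim\nu$. Let $\Delta_j$ be the total variation distance between the laws of $Y_j$ and $Y_j'$.

\emph{Stopping.} Inductively, let $q_j,q'_j$ be the densities of $Y_j,Y'_j$ on the event that the chain has not stopped before step $j$. Stop the first chain at step $j$ with probability $\min\{q_j,q'_j\}/q_j$, evaluated at $Y_j$. Treat the second chain symmetrically.

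Each step removes the same measure from both chains. So $q_j-q_j'$ equals the difference of the densities of the unstopped chains, and the stopping time $\tau$ satisfies $\Pr(\tau>j)=\Delta_j$. The time and place of stopping have the same law for both chains. We can therefore couple them so that they either stop together at the same place or both survive step $J$.

The event $\{\tau\ge j\}$ is independent of $\zeta_j$. The triangle inequality for $p=1$, and orthogonality of increments for $p=2$, give
\[
\E|Y_{\min\{\tau,J\}}-Gx|^p\le s_0^p+\sum_{j=1}^Js_j^p\Delta_{j-1}.
\]
The same holds for the second chain.

\emph{Returning to $\R^d$.} By \eqref{eq:gauss}, with probability at least $1/2$, we have $|G(z-z')|\ge|z-z'|/2$ for all $z,z'\in Z$. Take such a $G$. If $\tau\le J$, then with $z=z(x)$ and $z'=z(x')$,
\[
|x-x'|\le|x-z|+|x'-z'|+2\big(|G(x-z)|+|G(x'-z')|+|Y_\tau-Gx|+|Y_\tau-Gx'|\big).
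\]
The event $\tau>J$ contributes at most $2^p\Delta_J\le2^ps_J^p\Delta_J$ to $\E|x-x'|^p$. All terms are nonnegative, and $\E_G|Gu|^p\le|u|^p$. Averaging over $G$ and $s_0$ therefore gives
\[
\W_p(\mu,\nu)^p\le K\Big(\cost(\mu,Z)^p+\cost(\nu,Z)^p+\gamma^p+\E\sum_{j=0}^Js_j^p\Delta_j\Big).
\]

\emph{Changing the noise.} A Gaussian vector with covariance $s^2I/t$ has the law of $sX\xi$, where $tX^2$ is an independent chi-square variable with $t+8$ degrees of freedom. By convexity of total variation,
\[
\E\sum_js_j^p\Delta_j\le\frac1{\log2}\,\E\int_0^4s^{p-1}\Delta(sX)\,ds.
\]
Substitute $R=sX$. Use $\Delta\le1$ and $\E X^{-p}\le1$, the latter because $\E X^{-2}=t/(t+6)$. The range $R<\gamma$ contributes at most $K\gamma^p$. The range $R>R_1$ contributes at most $K\Pr(4X>R_1)\le K\gamma^2$. The remaining range contributes at most $K\int_\gamma^{R_1}R^{p-1}\Delta(R)\,dR$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}

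We combine heavy-cell recursion \cite{FS,IP}, deterministic point queries \cite{NNW}, and medians of shifted networks \cite{lu}. Below, \emph{polynomial} means polynomial in $d,k,1/\epsilon$. It is enough to obtain additive error $K\sqrt\epsilon$.

\emph{Projections.} Take $t=\lceil K\log k\rceil$, so that $\Pr(|Gu|<1/2)\le1/(20k^2)$ for unit $u$. These events are half-spaces in the entries of $G^\top G$, so they have VC dimension at most $d^2+1$. By the Vapnik--Chervonenkis theorem and Chebyshev's inequality, there is a list of polynomially many matrices, each of polynomial norm, with two properties. The average of $G^\top G$ is at most $2I$. Also, for each unit $u$, at most a fraction $1/(10k^2)$ of the list has $|Gu|<1/2$.

Fix this list. For any $\mu$ with optimal centers $Z$, at least $90\%$ of its matrices satisfy
\begin{equation}\label{eq:good}
|G(z-z')|\ge\tfrac12|z-z'|\ \ (z,z'\in Z),\qquad\int|G(x-z(x))|^2d\mu\le40\opt_k(\mu)^2 .
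\end{equation}

\emph{Recovery from cubes.} Enclose $G\B$, with a margin, in a cube of polynomial side length. Subdivide it dyadically until the diameter is at most $\epsilon$. This takes $\ell=O(\log(dk/\epsilon))$ levels. Put
\[
\tau=\epsilon^2/(k9^t\ell),\qquad n_0=2^{t+1}\ell/\tau,\qquad\tau'=\epsilon^3/n_0 .
\]
Suppose that for any cube $Q$ we can estimate $\int_{Gx\in Q}(1,x)\,d\mu$ within $\tau'$. Starting at the root, split each cube above the bottom level whose estimated mass is at least $\tau$. This produces at most $n_0$ leaves. Each leaf is at the bottom level or has mass at most $2\tau$.

Let $\mu^*$ be obtained by moving the points of each leaf to their mean in $\R^d$. Let $e$ be the root mean square displacement, so that
\[
\W_2(\mu,\mu^*)^2\le e^2=\int|x|^2d\mu-\int|x|^2d\mu^* .
\]
We claim that \eqref{eq:good} implies $e\le K(\opt_k(\mu)+\epsilon)$. For a leaf $Q$, choose $z_Q\in Z$ with $Gz_Q$ nearest to $Q$. If $Gx\in Q$, then
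\[
|x-z_Q|\le|x-z(x)|+4|G(x-z(x))|+2\diam Q .
\]
If $\dist(Q,GZ)\ge\diam Q$, then $\diam Q\le|G(x-z(x))|$. At the bottom level, $\diam Q\le\epsilon$. By volume, each level has at most $k\omega_t(2\sqrt t)^t\le k9^t$ cubes with $\dist(Q,GZ)<\diam Q$. So the remaining leaves have total mass at most $2\epsilon^2$. The claim follows because the mean of a leaf is at least as good a center as $z_Q$.

From the estimates, discard leaves of mass below $\epsilon^2/n_0$, compute the means, project them to $\B$, and renormalize the masses. This gives $\hat\mu$ with $\W_2(\hat\mu,\mu^*)\le K\epsilon$. One extra feature approximating $|x|^2$ then gives $e$ within $K\sqrt\epsilon$.

Compute a constant-factor upper estimate of $\opt_k(\hat\mu)$ in polynomial time \cite{kanungo}. Add the estimate of $e$ and a further $K\sqrt\epsilon$. The result lies between $\opt_k(\mu)$ and $K(\opt_k(\mu)+\sqrt\epsilon)$. For two inputs, compute $\W_2(\hat\mu,\hat\nu)$ by linear programming.

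\emph{Features.} Choose a prime $q$ of order $Kt\ell/\tau'$. Use the binary address of a cube $Q$ as the coefficients of a polynomial $P_Q$ over $\mathbb F_q$, of degree less than $t\ell$. For each level and each $i,j\in\mathbb F_q$, take the feature
\[
(1,x)\,\mathbf 1[P_{Q(x)}(i)=j],
\]
where $Q(x)$ is the cube of that level containing $Gx$. Distinct polynomials agree at fewer than $t\ell$ points. So averaging the pooled features indexed by $(i,P_Q(i))$ gives the required estimate within $\tau'/3$.

A ReLU network of polynomial size computes the address exactly, unless a coordinate of $Gx$ falls in an arbitrarily thin zone around the grid. It can then simulate a Boolean circuit for the indicator. It multiplies $x_i$ by the resulting bit $b$, clipped to $[0,1]$, as $\max\{-b,\min\{b,x_i\}\}$. All outputs lie in $[-1,1]$, even in the exceptional zones.

Use $m$ diagonal translates of the grid, evenly spaced within one bottom-level cube. Each $x$ is exceptional for at most $t$ translates. So for $90\%$ of the translates, the exceptional mass is at most $10t/m$. For polynomial $m$, this changes each estimate by at most $\tau'/3$.

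Thus at least $80\%$ of the pairs (matrix, translate) succeed for any one input, and at least $60\%$ succeed for any two inputs. Run all of them, aborting any run that exceeds $n_0$ leaves, and take the median answer.

\emph{The readout.} We now have a polynomial-time algorithm that tolerates inverse-polynomial errors in its input vector. For $\mathcal N_{\mathrm{ProductNet}}$, let $\phi$ approximate $y\mapsto(y,yy^\top)$. The sum $\phi(y)+\phi(y')$ gives $y+y'$ and $(y-y')(y-y')^\top$. From these the algorithm recovers $\{y,y'\}$ to inverse-polynomial accuracy.

Let $n$ be the length of the vector passed to $\rho$. Round it on $2n+1$ diagonal translates of a fine grid, using ReLU networks as above, and simulate the algorithm on each result. At most $n$ roundings are exceptional. So a majority of the answers lie in the required interval, and hence so does their median. A ReLU sorting network computes this median. \qed

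\subsection{Proof of Theorem \ref{thm:small}}

\emph{A hard function.} Apply Theorem \ref{thm:dnf} with $\delta/4$, and write the variables as $b\in\{\pm1\}^n$. By splitting terms, assume each has exactly $w$ literals, on distinct variables. Let $j(b)$ be the largest number of literals that $b$ satisfies in one term. The formula is true exactly when $j(b)=w$. For $n\ge4w$, put
\[
F(b)=\big(2-2j(b)/\sqrt{nw}\big)^{p/2}.
\]
The $w+1$ possible values of $F$ have consecutive gaps of order $1/\sqrt{nw}$. Consider the polynomial of degree $w$ that is $1$ at the value for $j=w$ and $0$ at the others. Its derivative is $O_w(\sqrt n)$ within distance $1/\sqrt n$ of these values.

Composing with this polynomial turns an approximation of $F$ into an approximation of the formula. So there are $\eta_1=c_w/\sqrt n$ and $r=\Omega_\delta(n^{1-\delta/4})$ such that no polynomial of degree at most $r$ approximates $F$ within $\eta_1$. Take the largest $n$ with $\eta_1\ge16\eta$. Then $r=\Omega_\delta(\eta^{-2+\delta/2})$.

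By linear programming duality, there is $\psi:\{\pm1\}^n\to\R$ with $\sum|\psi|=2$ and $\sum\psi F\ge2\eta_1$, whose coefficients $\psi_I=\sum_b\psi(b)\prod_{i\in I}b_i$ vanish for $|I|\le r$.

\emph{Points and centers.} Let $L$ be the largest even integer with $(nL)^w\le k$. Work in $\R^{nL}\subset\R^d$, and let $S$ consist of the points
\[
x_s=n^{-1/2}\sum_ie_{i,s_i},\qquad s\in[L]^n.
\]
Choose independent uniformly random balanced colorings $\chi_i:[L]\to\{\pm1\}$, and write $\chi(s)=(\chi_i(s_i))_i$.

For each term, with variable set $I$, take all centers $w^{-1/2}\sum_{i\in I}e_{i,l_i}$ for which the colors $\chi_i(l_i)$ satisfy the term. There are at most $(nL)^w\le k$ centers in all. Pad them to a $1/k$-separated set $Z$ of exactly $k$ points, using unit vectors on a quarter circle with nonpositive coordinates. The padding is at distance at least $\sqrt2$ from $S$. Hence
\[
\dist(x_s,Z)^p=F(\chi(s)).
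\]

\emph{Two measures with the same pooled vector.} The signed measure $\sigma(x_s)=(2/L)^n\psi(\chi(s))$ is a difference $\mu_0-\nu_0$ of probability measures, and $\int\dist(x,Z)^p\,d\sigma\ge2\eta_1$. Its density with respect to $u_S$ is
\[
\sum_{|I|>r}\psi_I\prod_{i\in I}\chi_i(s_i),\qquad|\psi_I|\le2 .
\]
As a random vector in $L^2([L])$, each $\chi_i$ has mean zero. Its covariance is $1/(L-1)$ times the projection onto the functions of mean zero. The products for different $I$ are therefore uncorrelated, and their covariances are $(L-1)^{-|I|}$ times mutually orthogonal projections. By \eqref{eq:basis},
\[
\E\|\sigma\|_h^2\le4(a+1)(L-1)^{-r}.
\]

Suppose that $a<k^{\eta^{-2+\delta}}$. For large $k$ we have $L-1\ge k^{1/(2w)}$. So for small $\eta$ the right side tends to zero as $k$ grows. Fix colorings with $\|\sigma\|_h\le\theta:=\eta_1/8$. Lemma \ref{lem:hb} gives $\mu,\nu$ with the same pooled vector and
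\[
\cost(\mu,Z)^p-\cost(\nu,Z)^p\ge\frac{2\eta_1-4\theta}{1+\theta}\ge\eta_1.
\]
All costs are at most $2$, so $\cost(\mu,Z)-\cost(\nu,Z)\ge\eta_1/4\ge4\eta$.

\emph{Forcing the centers.} Put $\lambda=k^{-3p}$, $\mu'=(1-\lambda)u_Z+\lambda\mu$ and $\nu'=(1-\lambda)u_Z+\lambda\nu$. These have the same pooled vector, and $\opt_k(\nu')\le k^{-3}\cost(\nu,Z)$.

Since $\opt_k(\mu')\le2k^{-3}$, an optimal solution for $\mu'$ has a center within $4/k^2$ of each point of $Z$. These centers are distinct, so they account for all $k$. Hence $\opt_k(\mu')\ge k^{-3}(\cost(\mu,Z)-4/k^2)$. For large $k$ we obtain
\[
\opt_k(\mu')-(1+\eta)\opt_k(\nu')\ge k^{-3}(2\eta-4/k^2)>k^{-4}.
\]
No single number is a valid answer for both $\mu'$ and $\nu'$, which is a contradiction. \qed

\end{document}
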